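\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\LO}{\mathsf{O}}
\newcommand{\LI}{\mathsf{I}}

\title{Filling the Bubble Can Hurt: The Effective Period of Local SGD\\ with Layer-wise Partial Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial synchronization hides the communication of local SGD by averaging different layers in different iterations of a period of length $H$. DreamDDP goes further and fills the remaining idle time of the link with extra averaging, in order to keep the workers closer together. We ask whether this free communication can drive them apart.

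It can, even for strongly convex objectives and identical data. Call the period at which full synchronization has the same guarantees the \emph{effective period} of a schedule. For smooth convex objectives, many workers, and a step size of the order of the inverse smoothness, we prove three results. (1) Bubble filling has worst-case effective period $H^{7/4}$, up to a factor $\log^3H$. (2) Without the extra averaging, the worst-case effective period is $\Theta(H\log^4H)$. The same holds whenever every layer is averaged at evenly spaced times. (3) For heterogeneous data both losses appear in the optimization error, and tuning the step size does not remove the separation from full synchronization.
\end{abstract}

\section{Introduction}

Local SGD (LSGD) reduces the communication of data-parallel training by averaging the workers' models once every $H$ iterations~\cite{stich}. Several methods spread this averaging over the period, a few layers at a time~\cite{lee,streaming,dream}. The volume of communication stays the same, and it can be overlapped with computation.

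DreamDDP, by Tang et al.~\cite{dream}, adds a second mechanism. When an iteration is assigned a layer near the input, the link is idle until backpropagation reaches that layer. DreamDDP uses this \emph{bubble} to average layers near the output once more. Tang et al.\ argue that both mechanisms lower the model divergence between workers, and they support this with experiments. Their convergence theorem uses only that each layer is averaged at least once per period, so it does not distinguish between the schedules.

However, partial synchronization never brings the workers into agreement. Gradient steps couple the layers, so disagreement can leave a layer just before that layer is averaged and return afterwards. How long can disagreement survive in this way, and can extra averaging prolong its life? The analyses that we know avoid the question. They assume bounded gradients, or randomly chosen coordinates, or a step size $\eta$ with $\eta\beta H=O(1)$, where $\beta$ is the smoothness.

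In this work, we answer the question for convex objectives in the range $1\le\gamma\le H/2$, where $\gamma=\eta\beta H$. In the worst case, each schedule obeys the bounds of LSGD with $H$ replaced by an effective period $H\Lambda$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Schedule & Upper bound on $\Lambda$ & Lower bound on $\Lambda$\\
\midrule
Full synchronization (reference) & $1$ & --\\
Partial synchronization & $\log^4(2\gamma)$ & $\log^4(2\gamma)$\\
Partial synchronization with filled bubbles & $\gamma^{3/4}$ & $\gamma^{3/4}/\log^3(2\gamma)$\\
\bottomrule
\end{tabular}
\end{center}
We make the following contributions.
\begin{itemize}
\item We prove a paradox of Braess type~\cite{braess}. On one fixed instance, filling the bubbles multiplies the divergence by at least $\gamma^{3/4-o(1)}$. With heterogeneous data, it does the same to the optimization error.
\item We prove that the exponent $3/4$ in the effective period is optimal. We also show that partial synchronization alone costs a factor of exactly order $\log^4(2\gamma)$. The upper bounds do not depend on the dimension or on the numbers of layers and workers.
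\item We show that the recent guarantee of Patel et al.~\cite{patel} for LSGD under uniformly bounded heterogeneity fails for both schedules, whatever constant step size $\eta\le1/(2\beta)$ is used. We determine the rates that replace it.
\end{itemize}

\section{Local SGD with Layer-wise Schedules}

\subsection{Objectives and Updates}
Worker $k\in\{1,\dots,K\}$ has a convex, $\beta$-smooth objective $f_k:\mathbb R^d\to\mathbb R$. The average $f=\frac1K\sum_kf_k$ attains its minimum $f^*$ at $w^*$. Stochastic gradients are unbiased given the past and have variance at most $\sigma^2$. As in~\cite{patel}, we assume
\[
\frac1K\sum_{k=1}^K|\nabla f_k(w)-\nabla f(w)|^2\le\zeta^2\quad\text{for all }w.
\]
The setting of~\cite{dream} has $\zeta=0$. All workers start at $w_0$, where $|w_0-w^*|\le D$.

The coordinates are partitioned into layers. In iteration $t\ge1$, each worker takes a stochastic gradient step of size $\eta$. The layers in a set $\Scal_t$ are then replaced by their averages over the workers. Let $w_t^k$ be the resulting models and $\bar w_t$ their mean. The model divergence and the output are
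\[
\Gamma_t=\frac1K\sum_{k=1}^K|w_t^k-\bar w_t|^2,\qquad \hat w_T=\frac1T\sum_{t=1}^T\bar w_t .
\]
We write $\gamma=\eta\beta H$ and $\ell=\log(2\gamma)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

\subsection{Synchronization Schedules}
\begin{definition}
(\textbf{Schedules.}) A schedule is
\begin{itemize}
\item \emph{full} if $\Scal_t$ contains every layer whenever $H$ divides $t$;
\item \emph{evenly spaced} if each layer $l$ is averaged exactly at the iterations of one residue class modulo some $H_l\le H$;
\item \emph{bubble-filled} if $\Scal_t=\Lcal_h\cup\Acal_h$ for $t\equiv h\pmod H$, where $\Lcal_1,\dots,\Lcal_H$ partition the layers and $\Acal_1\subseteq\dots\subseteq\Acal_H$.
\end{itemize}
\end{definition}
The extra sets $\Acal_h$ are nested because the wait for $\Lcal_h$ grows during the period, and DreamDDP fills it starting from the output. Deleting the extra sets leaves plain partial synchronization, which is evenly spaced with $H_l=H$.

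\begin{example}
(\textbf{Round Robin.}) There are $H$ layers, and iteration $h$ of each period averages layer $h$.
\end{example}

\begin{example}
(\textbf{Staircase.}) There are $2H$ layers $\LO_1,\dots,\LO_H,\LI_1,\dots,\LI_H$, and iteration $h$ averages $\LI_h$ and $\LO_1,\dots,\LO_h$. Here $\Lcal_h=\{\LI_h\}$ for $h<H$, the set $\Lcal_H$ contains the remaining layers, and $\Acal_h=\{\LO_1,\dots,\LO_h\}$.
\end{example}

The staircase arises from a simple timing profile. Backpropagation visits $\LO_1,\dots,\LO_H,\LI_H$ first; each has negligible backward time and unit communication time. It then visits $\LI_h$ for $h=1,\dots,H-1$, with unit backward time and communication time $H+1-h$. It ends with two units of work that need no communication. The partition above hides all communication, so it minimizes the time per period. The bubble in iteration $h<H$ holds exactly $\LO_1,\dots,\LO_h$. DreamDDP would start its period at our iteration $H$; our lower bounds hold for every starting phase.

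\subsection{Challenges of Bounding the Divergence}
\textbf{Challenge 1: What replaces the reset?} For identical convex objectives, neither a gradient step nor an averaging step increases the divergence. Under full synchronization this suffices, because the divergence returns to zero once per period. Under partial synchronization we must show that averaging removes a definite share of it.

\textbf{Challenge 2: How can a fixed objective evade a schedule?} To evade averaging, disagreement must move through the layers at the right times. But the objective does not depend on time, and gradient descent by itself cannot move in a cycle. The motion must therefore be driven by the averaging steps. This is why more averaging can be harmful.

\section{The Effective Synchronization Period}

\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
Let $1\le\gamma\le H/2$. Put $\Lambda=1$ for a full schedule, $\Lambda=\ell^4$ for an evenly spaced schedule, and $\Lambda=\gamma^{3/4}$ for a bubble-filled schedule. For all $T\ge1$,
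\begin{align*}
\frac1T\sum_{t=1}^T\E\Gamma_t&\lesssim \frac{H\Lambda D^2}{T}+H\Lambda\,\eta^2\sigma^2+(H\Lambda\,\eta\zeta)^2,\\
\E f(\hat w_T)-f^*&\lesssim\frac{D^2}{\eta T}+\eta\sigma^2+H\Lambda\,\eta\zeta^2 .
\end{align*}
\end{theorem}

\noindent\textbf{Proof Sketch.} If averaging removes little, then each layer is close to agreement when it is averaged. Large divergence therefore forces the iterates to move. Convexity limits how far they can move from an earlier iterate. For evenly spaced schedules we combine these two facts over $O(\ell)$ time scales. For bubble-filled schedules we compare with an iterate from the last $H/\sqrt\gamma$ iterations of the preceding period. That iterate is already close to agreement on the extra layers that will be averaged during most of the current period. The full proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
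There is an absolute constant $C_0$ with the following property. Let $C_0\le\gamma\le H/2$ and $K\ge\gamma$. Put $\Lambda=\ell^4$ for round robin and $\Lambda=\gamma^{3/4}/\ell^3$ for the staircase. For suitable layer dimensions, the following hold.
\begin{enumerate}
\item[(a)] For every $\sigma>0$ there is a strongly convex instance with $f_1=\dots=f_K$, additive i.i.d.\ noise and $D=0$, such that
\[
\E\Gamma_t\gtrsim H\Lambda\,\eta^2\sigma^2\quad\text{for all }t\ge H\Lambda .
\]
\item[(b)] For every $\zeta>0$ and $T\ge C_0H$ there is an instance with $\sigma=D=0$ such that, with $H'=\min\{T,H\Lambda\}$,
\[
\frac1T\sum_{t=1}^T\Gamma_t\gtrsim(H'\eta\zeta)^2,\qquad f(\hat w_T)-f^*\gtrsim H'\eta\zeta^2 .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch.} A few workers differ from the others by an almost constant vector. This vector has a notch that travels with the schedule and covers the layers being averaged. In round robin, the small amount removed by each averaging step pushes the notch forward. In the staircase, the extra layers are averaged many times in succession. Many small corrections add up to a large push, while the loss in divergence is only the sum of their squares. Appendix~\ref{app:lower} constructs both trajectories and convex objectives that sustain them.

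\subsection{The Price of Filling the Bubble Time}
\begin{corollary}\label{cor:braess}
Consider the staircase instances of Theorem~\ref{thm:lower} with $T\ge2H\gamma^{3/4}$. Compared with the same run without the extra sets $\Acal_h$, the average expected divergence in (a) and the optimization error in (b) are larger by a factor $\gtrsim\gamma^{3/4}/\ell^7$.
\end{corollary}
\begin{proof}
Without the extra sets, Theorem~\ref{thm:upper} applies with $D=0$ and $\Lambda=\ell^4$.
\end{proof}

\begin{corollary}\label{cor:tuned}
Let $\sigma=0$, $K\ge H$, $T=RH$ and $\chi=\beta D/(\zeta\sqrt R)$. Assume that $\chi\le\min\{R,H/2\}$ and that $\chi$ exceeds a large absolute constant. Let $\mathcal E$ be the infimum over $0<\eta\le1/(2\beta)$ of the worst-case value of $f(\hat w_T)-f^*$, divided by $\zeta D/\sqrt R$. Then
\[
\mathcal E_{\rm full}\lesssim1,\qquad \mathcal E_{\rm round\ robin}\asymp\log^2\chi,\qquad
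\frac{\chi^{3/11}}{\log^2\chi}\lesssim\mathcal E_{\rm staircase}\lesssim\chi^{3/11}.
\]
\end{corollary}
\begin{proof}
In these units, Theorem~\ref{thm:upper} gives the bound $\chi/\gamma+\gamma\Lambda/\chi$. Choose $\gamma=\chi$, $\chi/\log^2\chi$ and $\chi^{8/11}$, respectively.

For the lower bounds, put $\gamma_0=\chi/\log^2\chi$ for round robin and $\gamma_0=\chi^{8/11}\log^2\chi$ for the staircase. If $\gamma\le\gamma_0$, let every $f_k$ equal $\frac\mu2|w|^2$ with $\mu=\min\{\beta,1/(2\eta T)\}$, and let $|w_0|=D$. Then $|\hat w_T|\ge D/2$, and the error is $\gtrsim\chi/\gamma_0$. If $\gamma>\gamma_0$, Theorem~\ref{thm:lower}(b) gives error $\gtrsim\gamma\min\{R,\Lambda(\gamma)\}/\chi\gtrsim\gamma_0\Lambda(\gamma_0)/\chi$.
\end{proof}

\noindent\textbf{Remark.} The bound for full synchronization is due to Patel et al.~\cite{patel}. At $\chi\asymp H$, the staircase is worse by a factor of at least $H^{3/11-o(1)}$, although it communicates more. Theorem~\ref{thm:upper} also gives a design rule. If extra synchronizations are placed so that each layer remains evenly spaced, the effective period stays $O(H\ell^4)$.

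\section{Related Works}

\textbf{Partial Synchronization.} Lee et al.~\cite{lee} studied cyclic partial averaging and observed that it lowers the peak divergence. Their nonconvex guarantees require $\gamma=O(1)$. Following Stich~\cite{stich}, Tang et al.~\cite{dream} bound the divergence by $4H^2\eta^2G^2$, where $G^2$ bounds the second moment of the stochastic gradients. Our results do not contradict that bound. They show that it conceals large differences between schedules. Streaming DiLoCo~\cite{streaming} combines staggered fragments with an outer optimizer. AsyncMesh~\cite{asyncmesh} and LOSCAR-SGD~\cite{loscar} analyze independent random masks, for which the divergence contracts in expectation at each averaging step.

\textbf{LSGD.} For full synchronization, Woodworth et al.~\cite{woodworth} analyzed uniformly bounded heterogeneity. Patel et al.~\cite{patel} proved the further bound $\beta D^2/T+\sigma D/\sqrt T+\zeta D/\sqrt R$. The case $\Lambda=1$ of Theorem~\ref{thm:upper} is not new and is included as the reference point.

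\textbf{Techniques.} Squared logarithms arise for cyclic methods on quadratic problems through triangular truncation~\cite{oswald,sunhong}. Our argument over dyadic scales is of the classical Rademacher--Menshov type, and a nonlinear feedback term squares the usual factor. Comparison with test trajectories is borrowed from the theory of gradient flows~\cite{ags}. Building an objective from prescribed points and slopes is the idea of convex interpolation~\cite{taylor}. The nearly lossless push of repeated projections resembles Moreau's sweeping process and the quantum Zeno effect.

\section{Limitations}

\textbf{Worst-Case Instances.} The lower bounds use designed objectives and timings, at least $\gamma$ workers, and large $\gamma$. They do not predict a loss at the short periods tested in~\cite{dream}. A factor $\ell^3$ remains between the two bounds for bubble filling.

\textbf{Scope.} We treat convex objectives, plain SGD with a constant step size, and the uniformly averaged output. A scheduler that also fills idle time after $\Lcal_h$ has been sent may produce extra sets that do not increase with $h$. Our upper bound does not cover such schedules. The error term $\eta\sigma^2$ is not claimed to be tight.

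\section{Conclusion}
Averaging a layer never increases the divergence at the moment it is performed, but it can steer the remaining disagreement away from later averaging steps. For partial synchronization this costs four logarithms in the effective period. For filled bubbles it costs $\gamma^{3/4}$, up to logarithms. Spacing the synchronizations of each layer evenly prevents the polynomial loss.

\begin{thebibliography}{99}\small
\bibitem{asyncmesh} T.~Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{braess} D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung}, 12, 1968.
\bibitem{streaming} A.~Douillard et al. Streaming DiLoCo with overlapping communication: Towards a distributed free lunch. arXiv:2501.18512, 2025.
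\bibitem{lee} S.~Lee, A.~K. Sahu, C.~He, and S.~Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.
\bibitem{loscar} Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.
\bibitem{oswald} P.~Oswald. On the convergence rate of SOR: A worst case estimate. \emph{Computing}, 52, 1994.
\bibitem{patel} K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{stich} S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
\bibitem{sunhong} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680, 2015.
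\bibitem{dream} Z.~Tang, Z.~Tang, J.~Huang, X.~Pan, R.~Yan, Y.~Wang, A.~C. Zhou, S.~Shi, X.~Chu, and B.~Li. DreamDDP: Accelerating data parallel distributed LLM training with layer-wise scheduled partial synchronization. arXiv:2502.11058, 2025.
\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.
\bibitem{woodworth} B.~Woodworth, K.~K. Patel, and N.~Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

We work with tuples $W=(w^1,\dots,w^K)$ and the inner product $\ip WU=\frac1K\sum_k\ip{w^k}{u^k}$. The function $F(W)=\frac1K\sum_kf_k(w^k)$ is convex and $\beta$-smooth, with gradient $(\nabla f_k(w^k))_k$. Let $P$ subtract the mean over the workers. Let $P_t$ be $P$ followed by restriction to the layers in $\Scal_t$, with $P_0=0$. These are commuting orthogonal projections. Averaging in iteration $t$ applies $I-P_t$, and $\Gamma_t=|PW_t|^2$.

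Write the iteration as
\[
X_t=W_{t-1}-g_t,\qquad g_t=\eta\nabla F(W_{t-1}),\qquad Z_t=P_tX_t,\qquad W_t=X_t-Z_t+\xi_t,
\]
with $X_0=W_0$ and $g_0=\xi_0=0$. The noise $\xi_t$ is centered given the past, which includes $X_t$, and $\E|\xi_t|^2\le\eta^2\sigma^2$.

We use two standard facts. First, convexity and smoothness give, for every $U$,
\begin{equation}\label{eq:prox}
|X_{t+1}-U|^2\le|W_t-U|^2+2\eta\big(F(U)-F(X_{t+1})\big).
\end{equation}
Second, a gradient step is nonexpansive. Comparing the steps from $W_t$ and from $(I-P)W_t$ gives
\begin{equation}\label{eq:drift}
|PX_{t+1}|\le|PW_t|+\eta\zeta .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\|\cdot\|^2=\E|\cdot|^2$. Since $|X_t-Z_t-U|^2=|X_t-U|^2-|Z_t|^2+2\ip{Z_t}U$, inequality~\eqref{eq:prox} gives, for $s\le t$,
\begin{equation}\label{eq:evi}
\|X_{t+1}-X_s\|^2\le\|X_t-X_s\|^2+2\E\ip{Z_t}{X_s}+\|\xi_t\|^2+2\eta\E\big(F(X_s)-F(X_{t+1})\big).
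\end{equation}
Define
\begin{align*}
b_t&=\|Z_t\|^2+\|\xi_t\|^2+\eta\E|F(X_t)-f^*|+\frac H\gamma\|g_t\|^2,\\
B&=D^2+T\eta^2\sigma^2+TH\eta^2\zeta^2+\eta\zeta\sum_{t=1}^T\|PX_t\| .
\end{align*}
The main task is to prove
\begin{equation}\label{eq:goal}
\sum_{t=1}^T\|PX_t\|^2\lesssim H\Lambda B .
\end{equation}

\begin{lemma}\label{lem:budget}
\textbf{Energy budget.} For every schedule, $\sum_{t=0}^Tb_t\lesssim B$, and $\|PX_t\|^2\lesssim B$ for $t\le T$.
\end{lemma}
\begin{proof}
Let $W^*=(w^*,\dots,w^*)$. The gradient $\nabla F(W^*)$ lies in the range of $P$ and has norm at most $\zeta$. Hence
\[
\delta_t=F(X_t)-f^*-\ip{\nabla F(W^*)}{X_t-W^*}\ge0
\]
differs from $F(X_t)-f^*$ by at most $\zeta|PX_t|$. By~\eqref{eq:prox},
\[
\|W_t-W^*\|^2+\|Z_t\|^2+2\eta\E\delta_t\le\|W_{t-1}-W^*\|^2+\eta^2\sigma^2+2\eta\zeta\|PX_t\| .
\]
Summing bounds the contributions of the first three terms of $b_t$ for $t\ge1$. It also bounds $\|PX_t\|^2\le\|W_t-W^*\|^2+\|Z_t\|^2$. Since $\eta\beta\le1/2$, we have $|g_t|\le2\eta|\nabla F(X_t)|$. Convexity and smoothness give $|\nabla F(X_t)|^2\le2\zeta^2+4\beta\delta_t$. Thus $\frac H\gamma|g_t|^2\le8H\eta^2\zeta^2+16\eta\delta_t$. Finally, $b_0\le D^2$.
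\end{proof}

In particular, we may omit any $O(H)$ iterations when proving~\eqref{eq:goal}.

\begin{lemma}\label{lem:even}
\textbf{Evenly spaced schedules.} Inequality~\eqref{eq:goal} holds with $\Lambda=\ell^4$.
\end{lemma}
\begin{proof}
Let $\tau_0$ be the power of two in $(H/(2\gamma),H/\gamma]$. Let $\Tcal$ be the set of powers of two in $[\tau_0,H]$, so that $|\Tcal|\lesssim\ell$. A superscript $l$ denotes restriction to layer $l$. Fix $l$, write $e_t=(PX_t)^l$, and define
\begin{gather*}
I^l(\tau)=\frac1\tau\sum_{s=0}^{T-\tau}\|e_{s+\tau}-e_s\|^2,\qquad
Q^l(\tau)=\frac1\tau\sum_{\substack{1\le t\le T\\ l\in\Scal_t}}\ \sum_{\substack{t-\tau<s\le t\\ s\ge0}}\|e_s\|^2,\\
E^l=\sum_{t=0}^T\big(\|Z_t^l\|^2+\|\xi_t^l\|^2+\tau_0\|g_t^l\|^2\big),\qquad
\Psi^l=E^l+|\Tcal|\sum_{\tau\in\Tcal}I^l(\tau).
\end{gather*}
We claim that $Q^l(\tau)\lesssim\Psi^l$ for all $\tau\in\Tcal\cup\{H_l\}$.

For $\tau\le H_l$, the windows in $Q^l(\tau)$ are disjoint. In the window ending at $t$,
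\[
e_s=Z_t^l-\sum_{i=s}^{t-1}\big(P(\xi_i-g_{i+1})\big)^l .
\]
Orthogonality of the noise terms and Cauchy--Schwarz give $Q^l(\tau)\le3E^l$ for $\tau\le\min\{\tau_0,H_l\}$. Next, compare the first half of each window of length $2\tau$ with its second half. This gives
\[
\sqrt{Q^l(2\tau)}\le\sqrt{Q^l(\tau)}+\sqrt{I^l(\tau)}\qquad(\tau\le H_l).
\]
If $H_l>\tau_0$, iterating proves the bound up to the first power of two $\tau\ge H_l$, and $Q^l(H_l)\le2Q^l(\tau)$ for that $\tau$. Finally, for any $\tau\ge H_l$, each time lies in at most $\lceil\tau/H_l\rceil$ windows, so $Q^l(\tau)\le2Q^l(H_l)$. The claim follows.

Let $\Psi=\sum_l\Psi^l$ and $\tau\in\Tcal$. Sum~\eqref{eq:evi} over $s\le t<s+\tau$ and $0\le s\le T-\tau$. Over these pairs, $\sum\|Z_t\|^2\lesssim\tau B$ and $\sum\|P_tX_s\|^2\le\tau\sum_lQ^l(\tau)\lesssim\tau\Psi$. The noise and objective terms total $O(\tau B)$ by Lemma~\ref{lem:budget}. Since $\ip{Z_t}{X_s}=\ip{Z_t}{P_tX_s}$, we obtain
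\[
\sum_lI^l(\tau)\lesssim B+\sqrt{B\Psi}.
\]
Also $\sum_lE^l\lesssim B$. Therefore $\Psi\lesssim\ell^2(B+\sqrt{B\Psi})$, which implies $\Psi\lesssim\ell^4B$. To conclude, note that $\sum_{t\le T-H}\|PX_t\|^2\le\sum_lH_lQ^l(H_l)\lesssim H\Psi$.
\end{proof}

\begin{lemma}\label{lem:bubble}
\textbf{Bubble-filled schedules.} Inequality~\eqref{eq:goal} holds with $\Lambda=\gamma^{3/4}$.
\end{lemma}
\begin{proof}
Fix a complete period $[t_1,t_2]\subseteq[1,T]$ other than the first. Let $b$ be the sum of $b_t$ over this period and the preceding one. By Lemma~\ref{lem:budget}, it suffices to prove $\|PX_t\|^2\lesssim\gamma^{3/4}b$ for $t\in[t_1,t_2]$.

Put $n=\lceil H/\sqrt\gamma\rceil$. Among the last $n$ iterations of the preceding period, choose $s$ with $b_s\le b/n$, so that $Hb_s\le\sqrt\gamma\,b$. Let
\[
\Omega=\max_{s\le t\le t_2}\|X_t-X_s\|^2 .
\]
Let $\Pi_{t,i}$ be $P$ restricted to the layers that are not averaged in iterations $t,\dots,i-1$. The projections $\Pi_{t,i}-\Pi_{t,i+1}$, for $i\ge t$, are mutually orthogonal, and the range of the $i$-th lies in that of $P_i$.

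\emph{Step 1: short intervals.} Let $s\le t\le t'\le t_2$ and $t'-t\le n$. Unrolling the iteration writes $X_{t'}-X_t$ as $-(P-\Pi_{t,t'})X_t$ plus a sum of deterministic orthogonal projections of the vectors $\xi_i-g_{i+1}$, $t\le i<t'$. Moreover,
\[
(P-\Pi_{t,t'})X_t=\sum_{i=t}^{t'-1}(\Pi_{t,i}-\Pi_{t,i+1})Z_i-\sum_{i=t}^{t'-1}(\Pi_{t,i+1}-\Pi_{t,t'})(\xi_i-g_{i+1}).
\]
Consequently,
\begin{equation}\label{eq:short}
\|X_{t'}-X_t\|^2\lesssim\sum_{i=t}^{t'-1}\big(\|Z_i\|^2+\|\xi_i\|^2+n\|g_{i+1}\|^2\big)\lesssim\sqrt\gamma\,b .
\end{equation}

\emph{Step 2: the whole period.} For $t_1\le i\le t_2-n$, nestedness implies that the extra layers of iteration $i$ belong to $\Scal_s$. Hence the projections $P_i(I-P_s)$ are mutually orthogonal for these $i$. We have
\[
\ip{Z_i}{X_s}=\ip{Z_i}{Z_s}+\ip{Z_i}{P_i(I-P_s)X_s},
\]
and so $\sum_i\E|\ip{Z_i}{X_s}|\le b+Hb_s+\sqrt b\,\|PX_s\|$. Use~\eqref{eq:short} from $s$ to $t_1$, then~\eqref{eq:evi} up to $t_2-n+1$, and then~\eqref{eq:short} again. The objective terms in~\eqref{eq:evi} total at most $2Hb_s+2b$. We obtain
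\begin{equation}\label{eq:omega}
\Omega\lesssim\sqrt\gamma\,b+\sqrt b\,\|PX_s\| .
\end{equation}

\emph{Step 3: every layer is averaged.} Put $Y_i=X_i-X_s$. Then $\Pi_{s,i+1}Y_{i+1}=\Pi_{s,i+1}(Y_i+\xi_i-g_{i+1})$. The inequality $|x-g|^2\le|x|^2+2|x-g||g|$ gives
\[
\|\Pi_{s,i+1}Y_{i+1}\|^2\le\|\Pi_{s,i}Y_i\|^2-\|(\Pi_{s,i}-\Pi_{s,i+1})Y_i\|^2+\|\xi_i\|^2+2\sqrt\Omega\,\|g_{i+1}\|
\]
for $s\le i<t_2$. We have $Y_s=0$, $\Pi_{s,t_2+1}=0$ and $\sum_i\|g_{i+1}\|\le\sqrt{2\gamma b}$. Summation yields
\[
\sum_{i=s}^{t_2}\|(\Pi_{s,i}-\Pi_{s,i+1})Y_i\|^2\lesssim b+\sqrt{\gamma b\Omega}.
\]
Since $PX_s=\sum_{i=s}^{t_2}(\Pi_{s,i}-\Pi_{s,i+1})(Z_i-Y_i)$, it follows that
\begin{equation}\label{eq:pxs}
\|PX_s\|^2\lesssim b+\sqrt{\gamma b\Omega}.
\end{equation}

Together, \eqref{eq:omega} and~\eqref{eq:pxs} give $\Omega\lesssim\sqrt\gamma\,b+\gamma^{1/4}b^{3/4}\Omega^{1/4}$. Hence $\Omega\lesssim(\gamma^{1/2}+\gamma^{1/3})b\lesssim\sqrt\gamma\,b$, and $\|PX_t\|^2\le2\|PX_s\|^2+2\Omega\lesssim\gamma^{3/4}b$.
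\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:drift}, $\|PW_{t+1}\|^2\le(1+1/H)\|PW_t\|^2+(1+H)\eta^2\zeta^2+\eta^2\sigma^2$. For a full schedule this gives $\|PX_t\|^2\lesssim H\eta^2\sigma^2+H^2\eta^2\zeta^2$. With Lemmas~\ref{lem:even} and~\ref{lem:bubble}, inequality~\eqref{eq:goal} thus holds in all three cases.

By Cauchy--Schwarz, the last term of $B$ is $O(\eta\zeta\sqrt{TH\Lambda B})$. Therefore
\[
B\lesssim D^2+T\eta^2\sigma^2+TH\Lambda\eta^2\zeta^2 .
\]
The first bound follows from $\E\Gamma_t\le\|PX_t\|^2+\eta^2\sigma^2$. For the second, let $\bar x_t$ be the mean of $X_t$. Convexity of each $f_k$ at $\bar x_t$ gives $f(\bar x_t)\le F(X_t)+\zeta|PX_t|$. Smoothness gives $\E f(\bar w_t)\le\E f(\bar x_t)+\beta\eta^2\sigma^2/2$. By Jensen's inequality and Lemma~\ref{lem:budget}, $\E f(\hat w_T)-f^*\lesssim B/(\eta T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

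Throughout, $\gamma$ exceeds a sufficiently large absolute constant. Put $q=\lceil2H/\gamma\rceil\asymp H/\gamma$, so that $1/(\eta q)\le\beta/2$. The schedule is extended periodically to all integers.

\begin{definition}
(\textbf{Wave.}) A wave with center $v\in\mathbb R^d\setminus\{0\}$ consists of $H$-periodic sequences $c_t,s_t,\nu_t\in\mathbb R^d$ and $a_t\ge0$ such that
\begin{enumerate}
\item[(i)] $c_t$ and $s_t$ vanish on $\Scal_t$, and $s_t+\nu_t-s_{t+1}$ is supported on $\Scal_{t+1}$;
\item[(ii)] $|c_t-v|\le|v|/40$ and $|s_t|\le|v|/40$.
\end{enumerate}
Put $r_t=c_{t+1}-c_t+\nu_t$ and
\[
M=\max_{t,j}\ip{\nu_t}{c_j}_+,\qquad
\varepsilon_t=\max\Big\{0,\ \ip{r_t}{c_t},\ \max_j\big(\ip{r_t}{c_t-c_j}-a_j\big)\Big\}.
\]
The \emph{cost} of the wave is
\[
\Ccal=\frac{HM}\gamma+\sum_{t=0}^{H-1}\Big(a_t+\varepsilon_t+q|c_{t+1}-c_t|^2+q|\nu_t|^2+\frac{|s_t|^2}q\Big).
\]
\end{definition}
Here $c_t+s_t$ is the intended position of a disagreeing worker, and $r_t$ is its intended gradient step. The numbers $a_t$ prescribe values of the objective, and $\varepsilon_t$ measures how far these data are from being consistent with convexity. We first construct waves with $\Ccal\lesssim|v|^2/\Lambda$ and then turn them into instances.

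\begin{lemma}\label{lem:rr}
\textbf{A wave for round robin.} Round robin with scalar layers has a wave with $\Ccal\lesssim|v|^2/\ell^4$.
\end{lemma}
\begin{proof}
For $k\in\mathbb Z_H$, let $|k|$ be the cyclic distance to $0$. Put $Y(k)=\log^2(1+|k|/q)$ and $\lambda_k=\log(2+|k|/q)$. The forward difference satisfies $|\Delta Y(k)|\lesssim\lambda_k/(q+|k|)$, so $|\Delta Y|^2\lesssim1/q$. We claim that
\begin{equation}\label{eq:vario}
\ip{\Delta Y}{Y(\cdot+\tau)-Y}\ge-O(\lambda_\tau^2).
\end{equation}
For $|\tau|\le4q$, the left side is at most $|\tau||\Delta Y|^2\lesssim1$ in absolute value. Otherwise let $n=\lfloor|\tau|/4\rfloor$ and write $Y=Y_1-Y_2$, where $Y_1=\max\{Y,Y(n)\}$. The bound on $\Delta Y$ gives
\[
|\Delta Y_1|_\infty\lesssim\lambda_\tau/n,\qquad|\Delta Y_1|^2\lesssim\lambda_\tau^2/n,\qquad|Y_2|_1\lesssim n\lambda_\tau .
\]
Expand the left side of~\eqref{eq:vario} bilinearly. The $(Y_1,Y_1)$ term is at most $|\tau||\Delta Y_1|^2$ in absolute value. After summation by parts, each mixed term is at most $2|\Delta Y_1|_\infty|Y_2|_1$ in absolute value. The $(Y_2,Y_2)$ term equals $\frac12|\Delta Y_2|^2\ge0$, because $\Delta Y_2$ and $Y_2(\cdot+\tau)$ have disjoint supports. This proves~\eqref{eq:vario}.

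Set $c_t(i)=\epsilon Y(t-i)$ for a small absolute constant $\epsilon>0$. If $t-i\equiv k\in[-q,-1]$, set $\nu_t(i)=1/q$ and $s_t(i)=(k+q)/q$; otherwise set both to zero. Let $a_t=0$. Then $s_t+\nu_t-s_{t+1}$ is the unit vector of layer $t+1$, so (i) holds.

We have $\ip{\nu_t}{c_t}\le\epsilon$ and
\[
\ip{\nu_t}{c_{t+\tau}}\ge\epsilon\log^2\max\{1,|\tau|/q\}\ge\epsilon\lambda_\tau^2/2-O(1).
\]
By~\eqref{eq:vario}, $\ip{r_t}{c_{t+\tau}-c_t}\ge(\epsilon/2-O(\epsilon^2))\lambda_\tau^2-O(1)\ge-O(1)$. Since $|c_t|$ is constant, $\ip{r_t}{c_t}\le\epsilon$. Thus $\varepsilon_t\lesssim1$. The other summands of the cost are $O(1)$ and $M\lesssim\ell^2$, so $\Ccal\lesssim H$.

Let every coordinate of $v$ equal $\epsilon\max Y$. Then $|v|^2\asymp H\ell^4$. From $\max Y-Y(k)\lesssim\ell\log\frac{H}{1+|k|}$ we get $|c_t-v|^2\lesssim H\ell^2$. Also $|s_t|^2\le q$. Hence (ii) holds.
\end{proof}

\begin{lemma}\label{lem:stair}
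\textbf{A wave for the staircase.} For suitable layer dimensions, the staircase has a wave with $\Ccal\lesssim|v|^2\ell^3/\gamma^{3/4}$.
\end{lemma}
\begin{proof}
Put $p=\lfloor\gamma^{1/4}\rfloor$ and $N=2p^2\lfloor H/(20p^2)\rfloor$. Then $H/20\le N\le H/10$, $q\asymp H/p^4$, and $q,p^2\le N/2$. We take $s_t=0$.

\emph{Step 1: a notch on a ring.} The notch starts slowly and finishes quickly. Its position is given by $y_0=0$ and $y_{t+1}=y_t+\omega_t$, where
\[
\omega_t=\begin{cases}1,&0\le t<3N,\\ p,&3N\le t<H-2N/p^2,\\ p^2,&H-2N/p^2\le t<H.\end{cases}
\]
Let $m=y_H$, so that $m\asymp pH$ and $m\ge8N$. For $k\in\mathbb Z_m$, with $|k|$ the cyclic distance to $0$, put
\[
u(k)=(N-|k|)_+,\qquad\vartheta(k)=\frac\pi2\min\Big\{1,\frac{2u(k)}{\sqrt{N(u(k)+q)}}\Big\}.
\]
The angle $\vartheta$ is nonincreasing in $|k|$. It equals $\pi/2$ for $|k|\le N/2$ and vanishes for $|k|\ge N$. If $u(k)\ge q$, then $\sin\vartheta(k)\ge\sqrt{u(k)/N}$.

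Each site $i\in\{1,\dots,m\}$ has a \emph{main} and a \emph{helper} coordinate. The configuration $C_y$ gives them the values $\cos\vartheta(y-i)$ and $\sin\vartheta(y-i)$. Let $v$ equal $1$ on the main coordinates and $0$ elsewhere, so that $|C_y|^2=|v|^2=m$. The derivative of $u/\sqrt{u+q}$ is at most $1/\sqrt{u+q}$. Hence $|C_{y+1}-C_y|^2\le A/N$ for some $A\asymp\ell$.

Both $1-\cos\vartheta$ and $\sin\vartheta$ are nonnegative combinations of indicators of intervals centered at $0$. So $\rho(\tau)=\ip{C_y-v}{C_{y+\tau}-v}$ is even, is nonincreasing in $|\tau|$, and vanishes for $|\tau|\ge2N$. Now
\[
\ip{C_{y+1}-C_y}{C_{y+\tau}-C_y}=\rho(\tau-1)-\rho(\tau)+\rho(0)-\rho(1).
\]
Using Cauchy--Schwarz in the first case below and this identity in the second, we get
\begin{equation}\label{eq:approach}
\ip{C_{y+1}-C_y}{C_{y'}-C_y}\ge
\begin{cases}-An/N,&y'\equiv y-n\text{ with }1\le n\le2N,\\0,&\text{otherwise.}\end{cases}
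\end{equation}

\emph{Step 2: the push from repeated averaging.} For $3N\le y<m$, let $G_y$ equal $6A/\sqrt{N(j+q)}$ on the helper of site $y-N-j$, for $0\le j<N$, and zero elsewhere. Let $G_y=0$ for $y<3N$. Then
\[
|G_y|^2\lesssim\ell^3/N,\qquad|G_y|_1\lesssim\ell,\qquad\ip{G_y}{C_y}=0,\qquad\ip{G_y}{C_{y'}}\ge0 .
\]
For $y\ge3N$ and $2q\le n\le2N$, we claim that
\[
\ip{G_y}{C_{y-n}}=6A\sum_{j=0}^{N-1}\frac{\sin\vartheta(N+j-n)}{\sqrt{N(j+q)}}\ge\frac{An}N .
\]
If $n\le N$, each summand with $j<n/2$ is at least $1/(\sqrt2N)$. If $n>N$, at least $N/2$ indices satisfy $|N+j-n|\le N/2$, and each of these summands is again at least $1/(\sqrt2N)$. The claim follows. With~\eqref{eq:approach}, it shows that for $y\ge3N$ the vector $R_y=C_{y+1}-C_y+G_y$ satisfies
\begin{equation}\label{eq:unit}
\ip{R_y}{C_{y'}-C_y}\ge-2Aq/N\ \text{ for all }y',\qquad\ip{R_y}{C_y}\le0,\qquad|R_y|^2\lesssim\ell^3/N .
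\end{equation}

\emph{Step 3: the wave.} For $0\le t<H$, the ring part of $c_t$ is $C_{y_t}$, and the ring part of $\nu_t$ is $\sum_{y_t\le y<y_{t+1}}G_y$. To drive the slow phase, add \emph{starter} coordinates $i=1,\dots,3N$, on which
\[
c_t(i)=\frac1p\min\Big\{1,\frac tq,\frac{(i-t)_+}q\Big\},\qquad\nu_t(i)=\frac{Ap}N\,\mathbf 1\{i\le t<3N\}.
\]
Let $a_t=2A$ if $t<q$ or $t\ge H-2N/p^2$, and $a_t=0$ otherwise.

Let $h(y)$ be the first $h\ge1$ with $y_h\ge y$. Assign the coordinates to layers as follows, and give each empty layer one unused coordinate.
\begin{itemize}
\item The main coordinate of site $i$ goes to $\LI_{h(i)}$. It vanishes at time $h(i)$, because $0\le y_{h(i)}-i<p^2$.
\item The helper of a site $i\in[N,m-N]$ goes to $\LO_{h(i+N)}$. It vanishes at all times $t$ from $h(i+N)$ to $H$, because then $y_t-i\in[N,m-N]$.
\item The other helpers go to $\LI_{2N}$. They vanish at time $2N$.
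\item Starter $i$ goes to $\LO_i$. It vanishes at all times from $i$ to $H$.
\end{itemize}
The vector $\nu_t$ is supported on $\LO_1,\dots,\LO_{t+1}$, so (i) holds. Condition (ii) follows from $|c_t-v|^2\lesssim H$ and $|v|^2\asymp pH$.

\emph{Step 4: the cost.} Each starter stays in $[0,1/p]$, has total variation at most $2/p$ per period, and changes by at most $1/(pq)$ per iteration. Hence the motion of the starters contributes $O(N/p^2)$ to $\sum_t\varepsilon_t$ and to $\sum_tq|c_{t+1}-c_t|^2$. We omit it from $r_t$ below.

For $t\ge3N$, we have $r_t=\sum_{y_t\le y<y_{t+1}}R_y$. Apply~\eqref{eq:unit} together with $|C_y-C_{y_t}|\le\omega_t\sqrt{A/N}$. This gives $\varepsilon_t\lesssim q\omega_t^2\ell^3/N$.

For $t<3N$, we have $y_t=t$, $\ip{r_t}{c_t}\le0$ and $\ip{\nu_t}{c_j-c_t}\ge0$ for all $j$. By~\eqref{eq:approach}, the ring part of $\ip{r_t}{c_j-c_t}$ is at least $-2A$. This settles every $j$ with $a_j=2A$. Any other $j\in[0,H)$ has $j\ge q$ and $y_j<m-2N$. For such $j$ the ring part can be negative only if $j<t$, and it is then at least $-A(t-j)/N$. In that case the starters $i\in[j+q,t]$ give $\ip{\nu_t}{c_j-c_t}\ge A(t-j-q)/N$. Thus $\varepsilon_t\le Aq/N$.

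For all $t$, the ring parts of $q|c_{t+1}-c_t|^2$ and $q|\nu_t|^2$ are $O(q\omega_t^2\ell^3/N)$. Moreover $\sum_t\omega_t^2\lesssim Hp^2$. The starters contribute $O(qp^2\ell^2)$ to $\sum_tq|\nu_t|^2$. Finally, $\sum_ta_t\lesssim\ell(q+N/p^2)$ and $M\lesssim p^2\ell$. Altogether,
\[
\Ccal\lesssim qp^2\ell^3+H\ell/p^2\lesssim H\ell^3/p^2\asymp|v|^2\ell^3/p^3 .\qedhere
\]
\end{proof}

Given a wave, call a fraction $\alpha\in(0,1/\gamma]$ of the workers \emph{active}, and put $\kappa=\alpha/(1-\alpha)$. Let the tuple $U_t$ equal $c_t+s_t$ on the active workers and $-\kappa s_t$ on the others. Let $V$ equal $v$ on the active workers and $0$ on the others. By (ii),
\begin{equation}\label{eq:close}
|V|^2=\alpha|v|^2,\qquad|U_t-V|\le\frac{|V|}{10},\qquad\frac1K\sum_k|U_t^k-V^k|\le\frac{\alpha|v|}{10}.
\end{equation}

\begin{lemma}\label{lem:track}
\textbf{Tracking a wave.} There are a convex, $\beta/2$-smooth function $\varphi\ge0$ with $\varphi(0)=0$, and an $H$-periodic sequence $\Delta_t\ge0$ with $\sum_{t=0}^{H-1}\Delta_t\lesssim\alpha\Ccal$, both depending only on the wave, $\eta$, $q$ and $\alpha$, such that the following holds. If $J$ is convex and $\beta/2$-smooth and $F(W)=\frac1K\sum_k\varphi(w^k)+J(W)$, then every noiseless iteration satisfies
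\[
|W_{t+1}-U_{t+1}|^2\le|W_t-U_t|^2+\Delta_t+2\eta\big(J(U_t)-J(X_{t+1})\big).
\]
\end{lemma}
\begin{proof}
Define
\[
\eta\varphi(x)=\min_{\theta_j\ge0,\ \sum_j\theta_j\le1}\Big\{\sum_{j=0}^{H-1}\theta_j(\kappa M+a_j)+\frac1{2q}\Big|x-\sum_{j=0}^{H-1}\theta_jc_j\Big|^2\Big\}.
\]
This is the Moreau envelope of a closed convex function, so $\varphi$ is convex and $1/(\eta q)$-smooth. For every $r$,
\[
\min_x\{\eta\varphi(x)+\ip rx\}=\min\Big\{0,\min_j\big(\kappa M+a_j+\ip r{c_j}\big)\Big\}-\frac q2|r|^2 .
\]
Let $\operatorname{gap}(u,r)\ge0$ be the excess of $\eta\varphi(u)+\ip ru$ over this minimum. The choice $\theta_t=1$ gives
\[
\operatorname{gap}(c_t+s_t,r_t)\le\kappa M+a_t+\varepsilon_t+|s_t|^2/q+q|r_t|^2 .
\]
The choice $\theta=0$ and the definition of $M$ give
\[
\operatorname{gap}(-\kappa s_t,-\kappa\nu_t)\le\kappa^2\big(|s_t|^2/q+q|\nu_t|^2\big).
\]
Let the tuple $\mathbf r_t$ equal $r_t$ on the active workers and $-\kappa\nu_t$ on the others. Put
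\[
\Delta_t=|\mathbf r_t|^2+\frac2K\sum_k\operatorname{gap}(U_t^k,\mathbf r_t^k).
\]
Since $\kappa\le2\alpha\le2/\gamma$, the sum of $\Delta_t$ over a period is $O(\alpha\Ccal)$. Expanding the square and using~\eqref{eq:prox}, we get
\[
|X_{t+1}-U_t-\mathbf r_t|^2\le|W_t-U_t|^2+\Delta_t+2\eta\big(J(U_t)-J(X_{t+1})\big).
\]
Let $z=s_t+\nu_t-s_{t+1}$. The tuple $U_t+\mathbf r_t-U_{t+1}$ equals $z$ on the active workers and $-\kappa z$ on the others, so it has mean zero. By (i), $(I-P_{t+1})(U_t+\mathbf r_t)=U_{t+1}$. Applying the projection $I-P_{t+1}$ completes the proof.
\end{proof}

We now fix the wave of Lemma~\ref{lem:rr} or Lemma~\ref{lem:stair}, so that $\Ccal\lesssim|v|^2/\Lambda$. It suffices to prove each part of Theorem~\ref{thm:lower} for one positive value of $\sigma$ or $\zeta$. Indeed, replacing $f_k$ by $a^2f_k(\cdot/a)$ and multiplying the noise and the starting point by $a$ preserves $\beta$ and multiplies the iterates, $\sigma$ and $\zeta$ by $a$.

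\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\alpha=1/K$ and $f_k(w)=\varphi(w)+\frac\mu2|w|^2$, where $\mu=1/(\eta H\Lambda)\le\beta/2$. Start at the minimizer $0$. Put $\pi_0=1/(200KH\Lambda)$. Independently for each worker and iteration, the gradient noise equals $v/\eta$ or $-v/\eta$ with probability $\pi_0/2$ each, and is zero otherwise. Then $\eta^2\sigma^2=\pi_0|v|^2$.

Strong convexity gives $|X_{t+1}|^2\le(1-\eta\mu)|W_t|^2$. Therefore $\E|W_t|^2\le H\Lambda\eta^2\sigma^2=|V|^2/200$ for all $t$. By Markov's inequality, $|W_t|\le|V|/10$ with probability at least $1/2$.

Let $n=\lfloor\epsilon_1H\Lambda\rfloor\ge H$ for a small absolute constant $\epsilon_1$, and let $t\ge n$. For $t-n<s\le t$ and a worker $k$, consider the event that
\begin{itemize}
\item $|W_{s-1}|\le|V|/10$,
\item the noise displaces worker $k$ by $v$ in iteration $s$, and
\item no other noise occurs in iterations $s,\dots,t$.
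\end{itemize}
These $nK$ events are disjoint. Each has probability at least $\frac12\cdot\frac{\pi_0}2(1-nK\pi_0)\ge\pi_0/8$.

On such an event, regard $k$ as the active worker. Then $W_s=(I-P_s)(X_s+V)$ and $(I-P_s)U_s=U_s$, so $|W_s-U_s|\le|V|/5$ by~\eqref{eq:close}. Apply Lemma~\ref{lem:track} with $J(W)=\frac\mu2|W|^2$. If $\epsilon_1$ is small enough, then
\[
|W_t-U_t|^2\le\frac{|V|^2}{25}+O\Big(\frac n{H\Lambda}\Big)|V|^2\le\frac{|V|^2}{20}.
\]
Thus $|W_t-V|\le|V|/3$. Since $|PV|=\sqrt{1-\alpha}\,|V|$, we get $\Gamma_t\ge|V|^2/4$. Summing over the events gives $\E\Gamma_t\ge nK\pi_0|V|^2/32=n\eta^2\sigma^2/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\lfloor K/\gamma\rfloor$ workers be active, so that $1/(2\gamma)\le\alpha\le1/\gamma$. Put $\lambda=C_1|v|/(\eta H')$ for a large absolute constant $C_1$. If $C_0$ is large enough in terms of $C_1$, then
\[
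\lambda/\beta=C_1|v|H/(\gamma H')\le\alpha|v|/100 .
\]
Let $\psi(w)=\min_x\{\lambda|x|+\frac\beta4|w-x|^2\}$. This Huber function is convex, $\beta/2$-smooth and $\lambda$-Lipschitz, and $\lambda|w|-\lambda^2/\beta\le\psi(w)\le\lambda|w|$. Set
\[
f_k(w)=\varphi(w)+\psi(w-V^k).
\]
The gradients of the two types of workers differ by at most $2\lambda$, so the heterogeneity bound holds with $\zeta=2\lambda\sqrt\alpha$. Since $\varphi\ge0=\varphi(0)$,
\begin{equation}\label{eq:growth}
f(w)-f(0)\ge(1-2\alpha)\lambda|w|-\lambda^2/\beta\ge\lambda\big(|w|/2-\alpha|v|/100\big).
\end{equation}
Hence a minimizer exists and satisfies $|w^*|\le\alpha|v|/50$. Start there. Then $|W_0-U_0|\le2|V|$.

Apply Lemma~\ref{lem:track} with $J(W)=\frac1K\sum_k\psi(w^k-V^k)$, and sum over $T$ iterations. By~\eqref{eq:close},
\[
\frac1T\sum_{t=1}^TJ(X_t)\le\frac{\lambda\alpha|v|}{10}+O\Big(\frac{\alpha|v|^2}{\eta H'}\Big)=\lambda\alpha|v|\Big(\frac1{10}+O\Big(\frac1{C_1}\Big)\Big).
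\]
Put $d_t=\frac1K\sum_k|X_t^k-V^k|$. For large $C_1$, it follows that $\frac1T\sum_{t=1}^Td_t\le\alpha|v|/5$. There is no noise, so $X_t$ and $W_t$ have the same mean, and $|\hat w_T-\alpha v|\le\alpha|v|/5$. By~\eqref{eq:growth},
\[
f(\hat w_T)-f^*\ge f(\hat w_T)-f(0)\ge\lambda\alpha|v|/3\asymp H'\eta\zeta^2 .
\]

For the divergence, restricting to the active workers gives
\[
|PX_t|\ge\sqrt\alpha\,\big((1-\alpha)|v|-d_t/\alpha-d_t\big).
\]
The time average of the right side is at least $\sqrt\alpha|v|/2=H'\eta\zeta/(4C_1)$. Since $H'\ge200C_1$, inequality~\eqref{eq:drift} and $PW_0=0$ show that $\frac1T\sum_{t=1}^T|PW_t|\gtrsim H'\eta\zeta$. Cauchy--Schwarz then gives $\frac1T\sum_{t=1}^T\Gamma_t\gtrsim(H'\eta\zeta)^2$.
\end{proof}

\end{document}
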